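# Non-uniqueness from rest for the three-dimensional Boussinesq equation with the dynamical pressure boundary condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the three-dimensional Boussinesq equation with the dynamical pressure prescribed on a part $\Gamma_1$ of the boundary is studied. The domain is smooth and bounded, and $\Gamma_1$ contains a flat disc. For every $p<2$ we construct a boundary pressure in $L^p(\Gamma_1\times(0,T))\cap L^2(0,T;H^{-1/2}(\Gamma_1))$ which produces, from rest and without body force, a family of Leray–Hopf solutions depending on an arbitrary test function of two variables. Their temperature is zero, so they also solve the Navier–Stokes equation. For boundary data in $L^2$, the Leray–Hopf solution starting from rest is unique for a short time, so the exponent 2 is sharp. Finally, the conjugate system of the boundary flux control problem is solvable along every state in $L^4(0,T;H^1)$, while for each $s<4$ and small $T$ it is unsolvable along some state in $L^s(0,T;H^1)$.

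## 1. Introduction

Viscous incompressible flows driven by the pressure on a part of the boundary have a large literature (see, for example, [1-5]).

In [2] the variational theory of the stationary problem with prescribed dynamical pressure was developed. In [3, 4] unique solvability was proved under related boundary conditions, for a short time or for small data. In [5] multiple stationary solutions were found for the do-nothing condition, which has no energy estimate.

In [1] Kim and Alekseev used the dynamical pressure and the heat flux as controls for the Boussinesq equation. They obtain weak solutions for boundary data in $L^2(0,T;H^{-1/2})$ and take the controls in $L^2$. In three dimensions they derive the conjugate system and the maximum principle when the optimal state belongs to $L^6(0,T;H^1)$. They minimize over state-control pairs and do not decide whether the control determines the state.

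In [6, 7] distinct Leray–Hopf solutions starting from rest were constructed by means of a singular body force. In [8-10] the force was removed, in the whole space, by means of a singular initial velocity. These constructions rely on an unstable flow.

In this paper both the body force and the initial velocity are zero. The non-uniqueness is caused by one scalar function on the boundary, and we determine the integrability of this function at which it begins.

Let $\Omega\subset R^3$ be a bounded domain with smooth boundary $\Gamma$, the disjoint union of $\Gamma_1$ and $\Gamma_2$. Let $n$ be the outer normal, $Q=\Omega\times(0,T)$ and $\Sigma_i=\Gamma_i\times(0,T)$. The state equation of [1] is

$$\begin{cases} z_t-\nu\Delta z+(z,\nabla)z+\beta gw=-\nabla\pi,\quad \operatorname{div}z=0; & Q\\ w_t-k\Delta w+(z,\nabla)w=0; & Q\\ z\times n=0,\quad \pi+\tfrac12|z|^2=v_1,\quad w=0; &\Sigma_1\\ z=0,\quad -k\,\partial w/\partial n=v_2; &\Sigma_2\\ z(0)=z_0,\quad w(0)=w_0; &\Omega\end{cases}\tag{1.1}$$

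Here $z$, $\pi$, $w$ are the velocity, pressure and temperature, $\nu,k,\beta>0$ are constants, and $g\in L^\infty(\Omega)^3$. With $z_n=z\cdot n$, numbers $N_i>0$ and weights $r_i\in L^2(\Sigma_i)$, the cost functional is

$$J=N_1\int_{\Sigma_1}r_1z_n+N_2\int_{\Sigma_2}r_2\frac{\partial w}{\partial n}.\tag{1.2}$$

For the examples we assume:

**(A)** Some ball centred at a point $x_0\in\Gamma_1$ meets $\Omega$ in a half-ball whose flat face lies in $\Gamma_1$.

The results are as follows.

* Under (A), for every $p<2$ there is $v_1\in L^p(\Sigma_1)\cap L^2(0,T;H^{-1/2}(\Gamma_1))$ for which (1.1), with $z_0=0$, $w_0=0$, $v_2=0$, has distinct Leray–Hopf solutions indexed by all test functions on the unit disc (Theorem 6.1, Corollary 6.1). This is the main result.
* For $v_i\in L^2(\Sigma_i)$ and initial data in the $H^1$ spaces of Section 2, the Leray–Hopf solution is unique for a short time (Theorem 3.1). This part uses only classical methods.
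* For the solvability of the conjugate system, the exponent 6 of [1] can be lowered to 4 (Theorem 3.1). Under (A), for states with data in $L^2(0,T;H^{-1/2})$, it cannot be lowered further (Theorem 6.2).

Let us describe the mechanism. Near $x_0$ we suck out a potential flow, whose potential has boundary value $\phi$. Its tangential velocity is lost in a thin layer, and for $\nu=1$ the pressure condition becomes, to leading order, $\phi_t+\frac12|\nabla\phi|^2-\Delta\phi=-v_1$. We arrange that $\nabla\phi=ax/t$ for $|x|<t^a$, with $a$ slightly less than $1/2$. On this scale diffusion is of lower order, and any function $\Theta(x/t^a)$ can be added to $\phi$. It describes a vortex sheet which is held on the boundary by the suction and is stretched out of a point. Its circulation is conserved to leading order, while its energy tends to zero as $t\to0$. No unstable eigenvalue is needed.

Suction layers for Dirichlet data were studied in [11, 12]. The combination of a high-order expansion with an energy estimate for a layer of small amplitude is also known [13]. For the pressure condition the direct energy estimate has a large boundary term of the wrong sign. We remove it in Section 5 by a decomposition which uses an impulse variable in the sense of [14]. A scalar analogue of our phenomenon is the non-uniqueness for the Burgers equation with zero initial data [15].

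## 2. Preliminaries

The product and norm of $L^2(\Omega)$ are denoted by $(\cdot,\cdot)$ and $\|\cdot\|_0$, and the norm of $H^1(\Omega)$ by $\|\cdot\|$. We put

$$V=\{\psi\in H^1(\Omega)^3:\operatorname{div}\psi=0,\ \psi\times n|_{\Gamma_1}=0,\ \psi|_{\Gamma_2}=0\},\qquad W=\{\varphi\in H^1(\Omega):\varphi|_{\Gamma_1}=0\}.$$

Let $\mathbf V=V\times W$, and let $\mathbf V_0$ be its closure in $L^2$. For $u,u'\in H^1(\Omega)^3$, $\psi\in V$, $\varphi\in W$ we define

$$\langle Au,\psi\rangle=(\operatorname{rot}u,\operatorname{rot}\psi),\quad \langle B(u,u'),\psi\rangle=(\operatorname{rot}u\times u',\psi),\quad\langle A_2w,\varphi\rangle=(\nabla w,\nabla\varphi),$$

$$\langle H_1v_1,\psi\rangle=\int_{\Gamma_1}v_1\psi_n,\qquad\langle H_2v_2,\varphi\rangle=\int_{\Gamma_2}v_2\varphi .$$

For $Z=\{z,w\}$ let $\mathbf AZ=\{\nu Az,kA_2w\}$, $\mathbf B(Z,Z')=\{B(z,z'),z\cdot\nabla w'\}$, $\mathbf GZ=\{\beta gw,0\}$ and $\mathbf Hv=\{H_1v_1,H_2v_2\}$.

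**Definition 1.** Let $v_i\in L^2(0,T;H^{-1/2}(\Gamma_i))$ and $Z_0\in\mathbf V_0$. A weak solution of (1.1) is a function $Z\in L^2(0,T;\mathbf V)\cap L^\infty(0,T;\mathbf V_0)$ such that

$$Z_t+\mathbf AZ+\mathbf B(Z,Z)+\mathbf GZ=-\mathbf Hv\ \text{ in }L^1(0,T;\mathbf V^*),\qquad Z(0)=Z_0.\tag{2.1}$$

It is a Leray–Hopf solution if, for all $t$,

$$\tfrac12\|Z(t)\|_0^2+\int_0^t\langle\mathbf AZ+\mathbf GZ+\mathbf Hv,Z\rangle\le\tfrac12\|Z_0\|_0^2.\tag{2.2}$$

For all such data the Galerkin method gives a Leray–Hopf solution [1, Theorem 3.1 and (4.2), (4.3)]. It has $w=0$ if $w_0=0$ and $v_2=0$.

**Definition 2.** Let $Z_*$ be a weak solution and $\mathbf L=\mathbf B(Z_*,\cdot)+\mathbf B(\cdot,Z_*)+\mathbf G$. The conjugate system along $Z_*$ is the transposed linearized problem

$$-P_t+\mathbf AP+\mathbf L^*P=\mathbf Hr,\qquad P(T)=0,\qquad P=\{P_1,P_2\}\in L^2(0,T;\mathbf V).\tag{2.3}$$

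For a functional $F$, let $\|F\|_*$ be the least constant in the inequality $|\langle F,\psi\rangle|\le C\|\psi\|_0^{1/2}\|\psi\|^{1/2}$.

**Lemma 2.1.** We have $\langle\mathbf B(Z,Z'),Z'\rangle=0$ on $\mathbf V$, and

$$\|\operatorname{rot}\psi\|_0^2\ge\tfrac9{10}\|\nabla\psi\|_0^2-C\|\psi\|_0^2\qquad(\psi\in V),\tag{2.4}$$

$$\|\mathbf B(Z,Z')\|_*\le C\|Z\|\|Z'\|,\quad\|\mathbf Hv\|_*\le C\|v\|_{L^2},\quad\|e^{-t\mathbf A}F\|\le Ct^{-3/4}\|F\|_*\quad(t\le T).\tag{2.5}$$

Proof. The first identity holds because $z_nw'=0$ on $\Gamma$. For $\psi\in V$, the quantities $\|\nabla\psi\|_0^2$ and $\|\operatorname{rot}\psi\|_0^2$ differ by $\int_\Gamma(\operatorname{div}n)\psi_n^2$ [16, Theorem 3.1.1.1]. The inequality $\|\psi\|^2_{L^2(\Gamma)}+\|\psi\|^2_{L^3(\Omega)}\le C\|\psi\|_0\|\psi\|$ now gives (2.4) and the first two bounds in (2.5).

The operator $\mathbf A$ is self-adjoint and nonnegative with form domain $\mathbf V$, so $\|e^{-t\mathbf A}\psi\|\le Ct^{-1/2}\|\psi\|_0$. By duality $\|e^{-t\mathbf A}F\|_0\le Ct^{-1/4}\|F\|_*$. Composing these bounds gives the last one. □

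## 3. Uniqueness of the weak solution for square integrable controls

**Theorem 3.1.** (i) Let a weak solution $Z_*$ belong to $L^4(0,T;\mathbf V)$. Then every Leray–Hopf solution with the same data equals $Z_*$, and (2.3) has a solution for all $r_i\in L^2(\Sigma_i)$.

(ii) If $Z_0\in\mathbf V$ and $v_i\in L^2(\Sigma_i)$, then such a solution $Z_*$ exists on some interval $(0,T_1)$.

Proof. (i) We follow Serrin [17]. By Lemma 2.1, for $d\in\mathbf V$,

$$|\langle\mathbf Ld,d\rangle|\le\tfrac12\langle\mathbf Ad,d\rangle+C(1+\|Z_*\|^4)\|d\|_0^2.\tag{3.1}$$

With Gronwall's lemma, this bounds the Galerkin approximations of the linear problem (2.3), and a weak limit solves it.

Let $Z$ be a Leray–Hopf solution. Lemma 2.1 gives $Z_t\in L^{4/3}(0,T;\mathbf V^*)$ and $Z_{*t}\in L^2(0,T;\mathbf V^*)$. Hence the product rule applies to $(Z,Z_*)$ and to $\|Z_*\|_0^2$. Together with (2.2), it gives for $d=Z-Z_*$

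$$\tfrac12\|d(t)\|_0^2+\int_0^t\langle\mathbf Ad+\mathbf Ld,d\rangle\le0.$$

Thus $d=0$ by (3.1).

(ii) Convolution with $t^{-3/4}$ maps $L^2$ into $L^4$, by the Hardy–Littlewood–Sobolev inequality. By (2.5), the quadratic term in the Duhamel formula for (2.1) is therefore bounded on $L^4(0,T_1;\mathbf V)$, uniformly in $T_1$. The term containing the data, and the operator norm of the term containing $\mathbf G$, tend to zero with $T_1$. The contraction principle applies. □

## 4. Existence of the approximate solutions

From now on (A) is assumed and $w=0$. After rescaling we may suppose that $\nu=1$, $x_0=0$, and that the half-ball is $\{|x|<20,\ y>0\}$, where $x=(x_h,y)\in R^2\times R$. The index $h$ marks horizontal components and derivatives. The equation is

$$\mathcal N(z):=z_t+Az+B(z,z)=-H_1v_1.\tag{4.1}$$

In this section we solve it up to errors which are $O(t^N)$ for every $N$.

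Fix a smooth function $\chi$ with $\chi=1$ on $[0,1]$, $0\le\chi<1$ on $(1,\infty)$, and $\chi=0$ on $[2,\infty)$. Let $c\in(0,1/10]$ be a small absolute constant, chosen in Lemma 4.2 and Theorem 5.1. Let $0<\delta\le1/20$. **Constants $C_0$ are absolute; in particular they do not depend on $c$.** Constants $C$ may depend on $c$, $\delta$, $\Omega$ and the functions being constructed. We put

$$\sigma=\frac{2c\delta}{1+c},\quad a=\frac{1-\sigma}2,\quad\varepsilon=t^\sigma,\quad\ell=t^a,\quad L=t^{1/2-\delta},$$

$$\rho=(|x_h|^2+\ell^2)^{1/2},\qquad\lambda=\frac{1+(L/\rho)^c}{10c\sqrt t}.$$

We work for $0<t\le t_0$, where $4L(t_0)\le1$. Since $(L/\ell)^c=\ell/\sqrt t$ and $\varepsilon=t/\ell^2$, we have

$$\rho^{-1}\le t^{-1/2}\le\lambda\le C\ell/t\le C\rho/t,\qquad\rho^{-1}\le\varepsilon\lambda,\qquad\lambda_t\le0.\tag{4.2}$$

A *weight* $\mu$ is a product of real powers of $t,\rho,\lambda$. Let $\partial=(t\partial_t)^i\nabla_h^\alpha\partial_y^j$ and $\mathcal C=\{|x_h|\le2L,\ 0\le y\le2\}$. We use three classes of smooth functions. The bounds are required for all $i,\alpha,j$, with constants depending on these indices.

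* $\mathcal S(\mu)$: functions of $(x_h,t)$ supported in $|x_h|\le2L$, with $|\partial f|\le C\mu\rho^{-|\alpha|}$.
* $\mathcal O(\mu)$: functions on $\mathcal C$ with $|\partial f|\le C\mu\rho^{-|\alpha|-j}$.
* $\mathcal B(\mu)$: functions on $y\ge0$ supported in $\mathcal C$, with $|\partial f|\le C_\eta\mu\rho^{-|\alpha|}\lambda^je^{-\eta\lambda y}$ for every $\eta\in(0,1)$.

Weights multiply under products, and a product with a factor in $\mathcal B$ lies in $\mathcal B$. Multiplication by $y$ and the operator $\int_y^\infty$ map $\mathcal B(\mu)$ into $\mathcal B(\mu/\lambda)$.

We denote the Poisson extension of $\phi(x_h)$ to $y>0$ by $\phi^+$. Thus $-\partial_y\phi^+|_{y=0}=|\nabla_h|\phi$.

**Lemma 4.1.** Let $\phi\in\mathcal S(t^m\rho^\gamma)$ with $0\le\gamma<1$, and let $\varrho=(\rho^2+y^2)^{1/2}$. Then $|(t\partial_t)^i\nabla^j\phi^+|\le Ct^m\varrho^{\gamma-j}$ in the half-space. In particular $\nabla\phi^+\in\mathcal O(t^m\rho^{\gamma-1})$. For $|x|\ge1$ these derivatives are $O(t^mL^{2+\gamma})$.

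Proof. The Poisson kernel has a finite moment of order $\gamma$, so $|\phi^+|\le Ct^m\varrho^\gamma$. Apply the Schauder estimates for the Dirichlet problem in the ball of radius $\varrho/2$ about $x$. The operator $t\partial_t$ commutes with the extension. The last assertion follows from $\|(t\partial_t)^i\phi\|_{L^1}\le Ct^mL^{2+\gamma}$. □

Define $\Phi$ by $\Phi(r)=-r^{1-c}$ for $r\ge2$ and

$$\Phi'(r)=ar\chi(r)-(1-c)r^{-c}(1-\chi(r)).$$

The leading potential, its tangential velocity and its suction velocity are

$$\phi_0=\frac{\ell^2}t\Phi(|x_h|/\ell)\chi(|x_h|/L),\qquad U=\nabla_h\phi_0,\qquad\Lambda_0=|\nabla_h|\phi_0.$$

Thus $\phi_0\in\mathcal S(t^{-1/2}L^c\rho^{1-c})\subset\mathcal S(\rho\lambda)$. We also put

$$\Lambda=\Lambda_0+\frac2{c\sqrt t},\qquad E=\chi(y)e^{-\Lambda y}.$$

The slow decay $\rho^{-c}$ makes the suction much larger than the tangential velocity.

**Lemma 4.2.** If $c$ is small, then $2\lambda\le\Lambda\le30\lambda$ and $|U|\le C_0c\lambda$ on $R^2$.

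Proof. Let $X=x_h/\ell$, $r=(1+|X|^2)^{1/2}$, $R=L/\ell$ and $f(X)=\Phi(|X|)\chi(|X|/R)$. Then $|\nabla^jf|\le C_0r^{1-c-j}$ for $j\le2$, which gives the bound for $U$. In the formula

$$|\nabla|f(X)=\frac1{4\pi}\int\frac{2f(X)-f(X+Y)-f(X-Y)}{|Y|^3}\,dY,$$

the region $|Y|\le4r$, and the term $2f(X)$ outside it, contribute at most $C_0r^{-c}$ in modulus.

For $|Y|>4r$ we have $0\le-f(X\pm Y)\le2|Y|^{1-c}$. If also $|Y|\le R/2$, then $-f(X\pm Y)\ge\frac12|Y|^{1-c}$. So the remaining contribution lies between $\frac1{2c}((4r)^{-c}-(R/2)^{-c})$ and $\frac2cr^{-c}$. For small $c$ we obtain

$$\tfrac1{5c}r^{-c}-\tfrac1cR^{-c}\le|\nabla|f\le\tfrac3cr^{-c}.$$

It remains to multiply by $\ell/t=t^{-1/2}R^c$. □

The next three lemmas solve the linear problems needed in the construction. Let

$$\mathcal T=\partial_t+U_\infty\cdot\nabla_h,\qquad U_\infty=\frac\ell t\,\Phi'(|x_h|/\ell)\frac{x_h}{|x_h|},\qquad\mathcal D=\partial_t-\partial_y^2-\Lambda_0\partial_y.$$

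Let $\mathbb D$ be the open unit disc. Since $U_\infty=ax_h/t$ for $|x_h|\le\ell$,

$$\mathcal T\,[\Theta(x_h/\ell)]=0\qquad\text{for every }\Theta\in C_0^\infty(\mathbb D).\tag{4.3}$$

**Lemma 4.3.** If $m>0$ and $f\in\mathcal S(t^{m-1})$, then $\mathcal T\phi=f$ has a solution $\phi\in\mathcal S(t^m)$.

Proof. In the variables $X=x_h/\ell$, $\tau=\log t$, $r=|X|$, we have

$$t\mathcal T=\partial_\tau-\gamma(r)X\cdot\nabla_X,\qquad\gamma=(1-\chi(r))\big(a+(1-c)r^{-1-c}\big).$$

Let $X_s$ be the flow of the field $\gamma X$, and put

$$\phi(X,\tau)=\int_0^\infty(tf)(X_s,\tau-s)\,ds.$$

This solves the equation. If $|x_h|>2L(t)$, then $|X_s|\ge e^{as}|X|$, so the integrand vanishes.

For $r\le1$ the flow is the identity and the estimates are immediate. For $r\ge1/2$, membership in $\mathcal S(t^m)$ means that all derivatives in $\tau$, $\log r$ and the angle are $O(e^{m\tau})$. The flow preserves the angle and moves $\log r$ with speed $\gamma$. All derivatives of $\gamma$ with respect to $\log r$ are bounded.

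For each $\eta>0$, the set where $|r\gamma'|\ge\eta$ is a compact subset of $(1,\infty)$, on which $\gamma>0$. Every trajectory crosses it in bounded time. Hence the first variational equation has growth at most $C_\eta e^{\eta s}$ on any interval of length $s$. By induction on the higher variational equations, every derivative of $\log|X_s|$ with respect to $\log r$ is $O(e^{\eta s})$ for all $\eta>0$. The factor $e^{-ms}$ thus makes all differentiated integrals converge. □

**Lemma 4.4.** If $f\in\mathcal B(\lambda^2\mu)$, there is $b\in\mathcal B(\mu)$ such that $b|_{y=0}=0$ and $\mathcal Db-f\in\mathcal B(t^N)$ for all $N$.

Proof. First let $f$ vanish for small $t$. Solve $\mathcal Db=f$ on $y>0$ with zero initial and boundary values, treating $x_h$ as a parameter. Since $L$ increases, $b=0$ for $|x_h|\ge2L$.

Let $\Xi=\mu\exp(-\eta\lambda y-K|x_h|/L+Kt)$. We have $\lambda_t\le0$ and $\Lambda_0\ge2\lambda-Ct^{-1/2}$. Therefore

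$$\frac{\mathcal D\Xi}\Xi\ge\frac\eta2\lambda^2-\frac Ct+K\Big(\frac{|x_h|}{3Lt}+1\Big),$$

with $C$ independent of $K$. Where $\eta\lambda^2/4<C/t$, the ratio $\rho/L$ is bounded below, and hence so is $|x_h|/L$ or $t$. So $\mathcal D\Xi\ge\eta\lambda^2\Xi/4$ for large $K$. The maximum principle gives $|b|\le C\mu e^{-\eta\lambda y}$.

Next apply the parabolic Schauder estimates on cylinders of size $\lambda^{-1}\times\frac12\lambda^{-2}$, where $|\Lambda_0|\le C\lambda$. They give

$$|\partial_t^i\partial_y^jb|\le C\mu\lambda^{2i+j}e^{-\eta\lambda y}.\tag{4.4}$$

This argument uses only the bounds (4.4) for $f$, with $\lambda^2\mu$ in place of $\mu$. Now

$$\mathcal D\nabla_hb=\nabla_hf+\nabla_h\Lambda_0\,\partial_yb,\qquad\mathcal D(tb_t)=tf_t+b_t+t\Lambda_{0t}\,\partial_yb.$$

Hence (4.4) holds for $\nabla_hb$ with the weight $\mu/\rho$, and for $tb_t$ with the weight $\mu$. Repeating this step gives all the bounds defining $\mathcal B(\mu)$.

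For general $f$, apply these bounds to $(1-\chi(t/s))f$. They are uniform in $s$, and a subsequence of the solutions converges as $s\to0$. Finally multiply $b$ by $\chi(y)$. The resulting error is supported in $1\le y\le2$, where a small decrease of $\eta$ gains any power of $t$. □

Let $\Omega_4=\{|x|<4,\ y\ge0\}$. A field is called *flat* if it is smooth in $\Omega_4\times(0,t_0]$ and all its derivatives are $O(t^N)$, for every $N$, on compact subsets of $\Omega_4$. We introduce two more classes of smooth functions of $t$.

* $\mathcal V(m)$: functions with values in $V$ such that $\operatorname{rot}u$ is flat and $\|(t\partial_t)^iu\|_0+t^{1/2}\|(t\partial_t)^iu\|\le C_it^m$.
* $\mathcal F(m)$: functions with values in $V^*$ such that $|\langle(t\partial_t)^iF,\psi\rangle|\le C_it^{m-1}(\|\psi\|_0+t^{1/2}\|\psi\|)$, and which act as a flat field on those $\psi\in V$ that have compact support in $\Omega_4$.

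**Lemma 4.5.** Let $m>1/2$. If $u\in\mathcal V(m)$, then $(t\partial_t)^i\nabla^ju=O(t^m)$ on compact subsets of $\Omega_4$, and $u_t+Au\in\mathcal F(m)$. Conversely, if $F\in\mathcal F(m)$, the solution of $u_t+Au=F$, $u(0)=0$, belongs to $\mathcal V(m)$.

Proof. The field $u^\flat(x)=\int_0^1s\operatorname{rot}u(sx)\times x\,ds$ is flat and has the same rotation as $u$. On $y=0$ the vector $\operatorname{rot}u$ is horizontal, so $u^\flat$ is vertical there. Thus $u=u^\flat+\nabla f$ in $\Omega_4$, with $\Delta f=-\operatorname{div}u^\flat$ and $f|_{y=0}=0$. Elliptic regularity gives the first assertion. On test fields supported in $\Omega_4$, the functional $u_t+Au$ acts as $u^\flat_t+\operatorname{rot}\operatorname{rot}u$. This gives the second.

Conversely, the energy estimate gives $\|u(t)\|_0^2+\int_0^t\|u\|^2\le Ct^{2m}$. We have $(\partial_t+A)(tu_t)=tF_t+F-Au$, so by induction the same estimate holds for every $(t\partial_t)^iu$. The differentiation is justified by first cutting $F$ off near $t=0$. Sobolev's inequality on $[t/2,t]$ gives the bounds pointwise in time.

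Extend $u$, and the flat field representing $F$, by zero to $t<0$. Extend them to $y<0$ with odd horizontal and even vertical components. They satisfy the Stokes system in $|x|<4$. Multiply $F$ by a radial cutoff supported in this ball, and let $u^1$ solve the heat equation in $R^3$ with this right-hand side and zero initial value. Each component of $u^1$ solves a Dirichlet or Neumann problem in $y>0$ with flat data, so $u^1$ is flat. Where the cutoff equals 1, the field $\operatorname{rot}(u-u^1)$ solves the homogeneous heat equation and vanishes for $t<0$. Hence $\operatorname{rot}u$ is flat. □

We also need to cut off gradients. Let $\chi_*=\chi(|x|/5)$, and let $f$ be harmonic in $\{|x|>3,\ y>0\}$ and vanish on its flat boundary. Extend $f$ oddly. Then $2\nabla\chi_*\cdot\nabla f+f\Delta\chi_*$ is smooth, has mean zero, and has compact support in the shell $4<|x|<11$.

Bogovskii's linear operator [18, Section III.3] gives a smooth field with this divergence and compact support in the shell. We symmetrize it so that its horizontal components are odd, and call the result $K[f]$. Its tangential part vanishes on $y=0$, and

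$$\|K[f]\|_{C^1}\le C\sup_{4<|x|<11}|f|.$$

**Definition 3.** A *triple* consists of a function $\phi$, a field $u$ and a horizontal field $b$ such that

$$\phi\in\phi_0+\mathcal S(1),\quad u\in\mathcal V(3/4),\quad b\in-UE+\mathcal B(t^{-1/2}),\quad b|_{y=0}=-\nabla_h\phi.$$

Its velocity is $z=z^e+\hat b\in V$, where

$$z^e=\nabla(\chi_*\phi^+)+u^\circ,\quad u^\circ=u-K[\phi^+],\quad\hat b=(b,b_3),\quad b_3=\int_y^\infty\operatorname{div}_hb.$$

For a triple we put

$$F=\hat b_t-\Delta\hat b+\operatorname{rot}\hat b\times z,\qquad R_1=u^\circ_t+Au^\circ+B(u^\circ,z),$$

$$R_2=F_h+\nabla_h\int_y^\infty F_3,\qquad v=-\phi_t+\int_0^\infty F_3\,dy.$$

**Lemma 4.6.** We have $\mathcal N(z)=R_1+R_2-H_1v$, and

$$v=-\phi_t-\tfrac12|\nabla_h\phi|^2+\Delta_h\phi+\int_0^\infty\big(b_{3t}-\Delta_hb_3+z_h\cdot\nabla_hb_3+\partial_yz^e_h\cdot b\big)\,dy.\tag{4.5}$$

Proof. For $\psi\in V$ we have $\langle A\hat b,\psi\rangle=-(\Delta\hat b,\psi)$ and $(\nabla f,\psi)=\int_{\Gamma_1}f\psi_n$. Also $F=(R_2,0)-\nabla\int_y^\infty F_3$. This proves the first identity.

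Next,

$$F_3=b_{3t}-\Delta b_3+z_h\cdot(\nabla_hb_3-\partial_yb).\tag{4.6}$$

On $y=0$ we have $\partial_yb_3=\Delta_h\phi$ and $z^e_h=-b=\nabla_h\phi$. Hence

$$-\int_0^\infty(z^e_h+b)\cdot\partial_yb=-\tfrac12|\nabla_h\phi|^2+\int_0^\infty\partial_yz^e_h\cdot b,$$

and (4.5) follows. □

We shall improve a triple by adding *increments of order $n$*, $n=0,1,\dots$. These are $(\tilde\phi,\tilde u,\tilde b)$ with $\tilde u\in\mathcal V(m_n)$, $\tilde b\in\mathcal B(\mu_n)$ and $\tilde b|_{y=0}=-\nabla_h\tilde\phi$. Here $m_n=3/4+n\sigma$, and there are two cases:

$$\text{case I: }\ \mu_n=\varepsilon^nt^{-1/2},\ \ \tilde\phi=0;\qquad\text{case II: }\ \mu_n=\varepsilon^n/\rho,\ \ \tilde\phi\in\mathcal S(\varepsilon^n).$$

Square brackets denote the change of a quantity caused by the increment.

**Lemma 4.7.** For every triple, $R_2-\mathcal Db\in\mathcal B(\lambda^2/\rho)$ and $v\in\mathcal S(\rho\lambda/t)$. For an increment of order $n$:

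(i) $[R_1]\in\mathcal F(m_n)$. If $\tilde\phi=0$, then $[R_1]-\tilde u_t-A\tilde u\in\mathcal F(m_{n+1})$.

(ii) $[R_2]\in\mathcal B(\lambda^2\mu_n)$. If $\tilde\phi=0$ and $\tilde u=0$, then $[R_2]-\mathcal D\tilde b\in\mathcal B(\lambda^2\mu_{n+1})$.

(iii) In case II, $[v]+\mathcal T\tilde\phi\in\mathcal S(\varepsilon^{n+1}/t)$.

Proof. We use (4.2) throughout. Lemmas 4.1 and 4.5 give

$$z^e\in\mathcal O(\lambda),\quad z^e-\nabla\phi_0^+\in\mathcal O(1/\rho),\quad[z^e]\in\mathcal O(\mu_n),$$

$$b\in\mathcal B(\lambda),\quad b_3\in\mathcal B(1/\rho),\quad[b_3]\in\mathcal B(\mu_n/(\lambda\rho)).$$

By (4.6), $F_3\in\mathcal B(\lambda^3)$ and $[F_3]\in\mathcal B(\lambda^2\mu_n)$. In particular $v\in\mathcal S(\rho\lambda/t)$. Moreover,

$$R_2-\mathcal Db=(z_3+\Lambda_0)\partial_yb-\Delta_hb-z_3\nabla_hb_3+(\partial_1b_2-\partial_2b_1)\,e_3\times z+\nabla_h\int_y^\infty F_3.$$

Since $\partial_y\phi_0^++\Lambda_0\in y\,\mathcal O(\lambda/\rho)$, multiplication by $z_3+\Lambda_0$ maps $\mathcal B(\mu)$ into $\mathcal B(\mu/\rho)$. So every term on the right lies in $\mathcal B(\lambda^2/\rho)$.

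The change of the right-hand side is $[z^e_3]\,\partial_y(b+\tilde b)\in\mathcal B(\lambda^2\mu_n)$, plus terms in $\mathcal B(\lambda\mu_n/\rho)\subset\mathcal B(\lambda^2\mu_{n+1})$. This proves (ii).

In (4.5) the change of each of the last five terms lies in $\mathcal S(\mu_n/\rho)$. For the term containing $b_{3t}$ this uses $t\lambda^2\ge1$. In case II the same class contains $\frac12[|\nabla_h\phi|^2]-U\cdot\nabla_h\tilde\phi$, and $\mu_n/\rho\le\varepsilon^{n+1}/t$. The function $(U-U_\infty)\cdot\nabla_h\tilde\phi$ is supported in $L\le|x_h|\le2L$, so it lies in $\mathcal S(\varepsilon^nt^{\delta-1})$. Since $\delta\ge\sigma$, (iii) follows.

Finally, $K[\tilde\phi^+]$ vanishes in $\Omega_4$, and it and its $t\partial_t$-derivatives are $O(\varepsilon^nL^2)$ in $C^1$. Its linear contribution to $R_1$ thus lies in $\mathcal F(m_n)$. The field $[\operatorname{rot}u^\circ\times z]$ is flat. In $|x|>3$, the $H^1$ norms of $z,u^\circ$ are $O(t^{1/4})$ and those of $[z],[u^\circ]$ are $O(t^{m_n-1/2})$, together with all $t\partial_t$-derivatives. Hence $[B(u^\circ,z)]\in\mathcal F(m_n+1/4)$, which proves (i). □

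**Theorem 4.1.** There is $v_1\in\mathcal S(\rho\lambda/t)$ with the following properties.

(i) For every $\Theta\in C_0^\infty(\mathbb D)$ there is a triple whose velocity $\bar z^\Theta$ satisfies $\|\mathcal N(\bar z^\Theta)+H_1v_1\|_*=O(t^N)$ for all $N$, and

$$\|\bar z^\Theta\|_0+t^{1/2}\|\bar z^\Theta\|\le Ct^{1/4-2\delta},\tag{4.7}$$

$$\bar z^\Theta_n-\bar z^0_n=\ell^{-1}(|\nabla_h|\Theta)(x_h/\ell)+O(\varepsilon/\ell)\qquad(y=0,\ |x_h|<\ell).\tag{4.8}$$

(ii) For every such $\Theta$ there is an increment of order 0 (case II) whose velocity $\dot z$ has a normal trace as in the right-hand side of (4.8), and satisfies for all $N$

$$\|\dot z_t+A\dot z+B(\bar z^0,\dot z)+B(\dot z,\bar z^0)\|_*=O(t^N).$$

Proof. *The control.* Start from the triple $(\phi_0,0,-UE)$ and use case I. We have $R_1\in\mathcal F(m_0)$, because $K[\phi_0^+]=O(t^{1-3\delta})$. We have $R_2\in\mathcal B(\lambda^2\mu_0)$, by Lemma 4.7 and the identity

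$$\mathcal De^{-\Lambda y}=\Big(-\Lambda_ty-\frac{2\Lambda}{c\sqrt t}\Big)e^{-\Lambda y}.$$

Suppose that $R_1\in\mathcal F(m_n)$ and $R_2\in\mathcal B(\lambda^2\mu_n)$. We make two steps.

(a) Add the solution of $\tilde u_t+A\tilde u=-R_1$ given by Lemma 4.5.

(b) For the new $R_2$, add the field $\tilde b$ given by Lemma 4.4 with $f=-R_2$.

By Lemma 4.7, both inclusions now hold with $n+1$ in place of $n$.

We sum the increments by Borel's method. For $n\ge1$, multiply the increment of order $n$ by $\chi(t/t_n)$. Choose $t_n$ so small that the first $n$ seminorms of the product, in the classes of order $n-1$, are at most $2^{-n}$. The seminorms expressing flatness are included here. The series converges to a triple which differs from the $n$-th one by an increment of order $n$. By Lemma 4.7, its residuals $R_1,R_2$ lie in the classes of all orders. We call it the base triple, and define $v_1$ to be its function $v$.

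*The other solutions.* Start from the base triple and use case II. Suppose now, in addition to the two inclusions, that $v-v_1\in\mathcal S(\varepsilon^n/t)$. Before (a) and (b), add the increment $(\tilde\phi,0,-E\nabla_h\tilde\phi)$, where

$$\tilde\phi\in\mathcal S(\varepsilon^n),\qquad\mathcal T\tilde\phi=v-v_1.$$

For $n=0$ the right-hand side is zero, and by (4.3) we may take $\tilde\phi=\Theta(x_h/\ell)$. For $n\ge1$ we use Lemma 4.3. By Lemma 4.7, the three steps raise the order of all three errors. Borel summation gives a triple for which $R_1$, $R_2$ and $v-v_1$ lie in the classes of all orders.

Apply (a) once more. The term $R_1$ in the residual is then replaced by $B(z,\tilde u)+B(\tilde u,z+\tilde u)$, with $\|\tilde u\|=O(t^N)$ for all $N$. By (2.5), the whole residual is $O(t^N)$ in the norm $\|\cdot\|_*$.

The total increment has $\tilde\phi\in\Theta(x_h/\ell)+\mathcal S(\varepsilon)$, $\tilde u\in\mathcal V(3/4)$ and $[b_3]\in\mathcal B(\varepsilon/\rho)$. This gives (4.8). Estimate (4.7) holds for every triple. Indeed, $\lambda\le Ct^{-(1+\delta)/2}$, and for $j=0,1$,

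$$\|\nabla^{j+1}\phi^+\|^2_{L^2}\le C\|\nabla_h^j\phi\|_{L^2}\|\nabla_h^{j+1}\phi\|_{L^2}\le Ct^{1/2-j-4\delta},\qquad\|\nabla^j\hat b\|_0^2\le CL^2\sup\lambda^{1+2j}.$$

*The linearized solution.* The quantities $R_1,R_2,v$ are polynomials of degree two in the triple. Their differentials are half the difference of the changes caused by an increment and by its negative. Hence the differentials at the triple of $\bar z^0$ also satisfy Lemma 4.7 (i)-(iii). The preceding iteration, applied to these differentials, proves (ii). □

## 5. Estimate for the linearized equation

Let $\bar z$ be the velocity of a triple, and put

$$\mathcal L\zeta=\zeta_t+A\zeta+B(\bar z,\zeta)+B(\zeta,\bar z).$$

The direct energy estimate contains the term $\frac12\int_{\Gamma_1}\Lambda_0\zeta_n^2$. It gives the growth rate $Ct^{-1-\sigma}$, which no power of $t$ can compensate. In this section we obtain the rate $C/t$. The time $t$ is always assumed small.

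Write $\bar z=z^1+u^\circ$, where $z^1=\nabla(\chi_*\phi^+)+\hat b$ and $\|u^\circ\|\le Ct^{1/4}$. Let $\mathcal L^1$ be $\mathcal L$ with $z^1$ in place of $\bar z$, and let $\mathcal C_2=\{|x_h|\le2,\ 0\le y\le2\}$. From Definition 3, Lemma 4.1 and (4.2) we obtain

$$|\nabla^2(\chi_*\phi^+)|\le C/t,\qquad|\nabla_h\Lambda|+|\nabla_hU|\le C\lambda/\rho,\qquad|\Lambda_t|+|U_t|\le C\lambda/t,\tag{5.1}$$

$$|\hat b+UE|+\lambda^{-1}|\operatorname{rot}\hat b-\Lambda E\,e_3\times U|\le Ct^{-1/2}e^{-\lambda y/2},\tag{5.2}$$

$$z^1=(1-E)U-\Lambda e_3+O(t^{-1/2}+y/t)\quad\text{in }\mathcal C_2.\tag{5.3}$$

Note that $\lambda/\rho\le C\min(1/t,\lambda t^{-1/2})$.

Let $\mathbb P$ be the orthogonal projection in $L^2(\{y>0\})^3$ onto all solenoidal fields. Thus $\mathbb PM=M-\nabla\Pi$, where $\Delta\Pi=\operatorname{div}M$ and $\Pi|_{y=0}=0$. After reflection, $\mathbb P$ is the Leray projection in $R^3$.

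The Riesz transforms and the maximal operator are bounded in $L^2$ with a Muckenhoupt $A_2$ weight, with norms depending only on its $A_2$ constant [19, Chapter V]. Since $3c\le1$, the function $1+(L/\rho)^{3c}$ is an $A_1$ weight on $R^2$ with an absolute constant. Hence these operators, and $\mathbb P$, have norm at most $C_0$ for each weight $\lambda^j$ with $|j|\le3$. We write

$$\|f\|_\lambda^2=\int_{R^2}|f|^2\lambda^{-1}dx_h.$$

We now define the decomposition. For $\vartheta\in H^2(R^2)$ put

$$\theta=\chi(|x_h|)\vartheta,\qquad\kappa=|\nabla_h|\theta,\qquad M=\theta\,\partial_yE\,e_3+yE\kappa U,$$

$$\mathcal E\vartheta=M-\nabla(\chi_*\Pi)+K[\Pi]\in V.$$

The field $M$ is supported in $\mathcal C_2$, and $\mathcal E\vartheta=\mathbb PM$ there. For a field $\xi$ we introduce the layer average of its normal component,

$$\bar\xi=\int_0^2\partial_yE\,\xi_3\,dy\quad(|x_h|<1),\qquad\bar\xi=0\quad(|x_h|\ge1).$$

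Let $\|F\|_*$ be bounded, and let $F=0$ for $t<s$, where $s>0$. Let $\zeta$ solve $\mathcal L\zeta=F$ with $\zeta=0$ for $t\le s$. It exists because $\|\bar z\|$ is bounded for $t\ge s$. We define $\vartheta$ and $\xi$ by

$$\xi=\zeta-\mathcal E\vartheta,\qquad\vartheta_t+U\cdot\nabla_h\vartheta-\Delta_h\vartheta=2\Lambda\bar\xi,\qquad\vartheta(s)=0.\tag{5.4}$$

For $t\ge s$ this is a heat equation for $\vartheta$, perturbed by a bounded operator from $H^1$ to $L^2$. So it has a solution with $\vartheta\in L^2_tH^2$ and $\vartheta_t\in L^2_tL^2$. Since $(\mathcal E\vartheta,\psi)=(M+K[\Pi],\psi)$ for $\psi\in V$, we have $\xi\in L^2_tV$ and $\xi_t\in L^2_tV^*$. Put

$$D^2=\|\nabla\xi\|_0^2+\int\Lambda\bar\xi^2,\qquad S^2=D^2+\|\nabla_h^2\vartheta\|_\lambda^2,$$

$$\mathsf e=\|\nabla_h\vartheta\|_\lambda^2+t^{-1}\|\vartheta\|_\lambda^2,\qquad I^2=t^{-1}(\|\xi\|_0^2+\mathsf e).$$

A quantity is called *negligible* if its modulus is at most $C_0cS^2+CSI+CI^2$.

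**Lemma 5.1.** We have

$$\|\lambda e^{-\lambda y/4}\xi\|_{L^2(\mathcal C_2)}\le C_0S+CI.\tag{5.5}$$

Up to a negligible quantity,

$$\langle\mathcal L^1\xi,\xi\rangle\ge\frac12\frac d{dt}\|\xi\|_0^2+\frac25\|\nabla\xi\|_0^2-\int\Lambda\bar\xi^2.$$

Proof. For $|x_h|<1$ we have $\xi_n-\bar\xi=\int E\,\partial_y\xi_3\,dy$ and $\int E^2dy\le1/(2\Lambda)$. Hence

$$\tfrac12\Lambda\xi_n^2\le\Lambda\bar\xi^2+\tfrac12\int_0^2|\partial_y\xi_3|^2dy.\tag{5.6}$$

Also $|\xi|\le|\xi_n|+y^{1/2}\|\partial_y\xi\|_{L^2(0,2)}$. These inequalities give (5.5) over $|x_h|<1$. For $|x_h|\ge1$ we use $\lambda\le Ct^{-1/2}$.

We have $\langle B(z^1,\xi),\xi\rangle=0$. The term $\langle B(\xi,\hat b),\xi\rangle$ is negligible by (5.2), (5.5) and Lemma 4.2. For $f=\chi_*\phi^+$, integration by parts gives

$$\langle B(\xi,\nabla f),\xi\rangle=\int_\Omega\Big(\xi\otimes\xi:\nabla^2f-\tfrac12|\xi|^2\Delta f\Big)-\frac12\int_{\Gamma_1}\frac{\partial f}{\partial n}\xi_n^2.$$

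The volume integral is negligible by (5.1). On the unit disc $\partial f/\partial n=\Lambda_0+O(1/\ell)\le\Lambda$, and elsewhere $\partial f/\partial n$ is bounded. Now use (5.6) and (2.4). □

In the layer, $\mathcal E\vartheta$ is close to the field $\zeta^0$ given by

$$\zeta^0_h=(1-E)\nabla_h\theta+yE\kappa U,\qquad\zeta^0_3=-\kappa.$$

**Lemma 5.2.** We have $\|\lambda e^{-\lambda y/4}(\mathbb PM-\zeta^0)\|_{L^2(\mathcal C_2)}\le C_0S+CI$.

Proof. Write $M=\nabla(\theta E)+d$, where $d=-\nabla_h(\theta E)+yE\kappa U$ is horizontal. Let $d_3=\int_y^\infty\operatorname{div}_hd$. Then $\mathbb P\nabla(\theta E)=\nabla\theta^+$, and $d+d_3e_3$ is solenoidal. Therefore

$$\mathbb PM-\zeta^0=(\nabla\theta^+-\nabla\theta^+|_{y=0})-\theta\nabla_hE+(1-\mathbb P)(d_3e_3).$$

The field $\partial_y\nabla\theta^+$ is the Poisson extension of $-(\nabla_h\kappa,\Delta_h\theta)$. So the first term is bounded by $C_0y$ times the maximal function of $|\nabla_h\kappa|+|\Delta_h\theta|$. For the second, $\lambda|\theta\nabla_hE|\le Ct^{-1}|\theta|e^{-\lambda y}$. For the third,

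$$\lambda|d_3|\le\Big(C_0(|\nabla_h^2\theta|+|\nabla_h\kappa|)+Ct^{-1/2}(|\nabla_h\theta|+|\kappa|)+Ct^{-1}|\theta|\Big)e^{-\lambda y}.$$

The weighted inequalities, with the weight $\lambda^{-1}$ on $R^2$ and the weight $\lambda^2$ for $\mathbb P$, finish the proof. □

**Lemma 5.3.** Up to a negligible quantity, $\langle\mathcal L^1\mathcal E\vartheta,\xi\rangle=2\int\Lambda\bar\xi^2$.

Proof. We denote by $\mathsf o$ any field supported in $\mathcal C_2$ and bounded by $G(x_h)e^{-\lambda y/2}$, where $\|G\|_\lambda\le C_0cS+CI$. For example, we may take

$$G=C_0c(|\nabla_h^2\theta|+|\nabla_h\kappa|)+Ct^{-1/2}(|\nabla_h\theta|+|\kappa|)+Ct^{-1}|\theta|.$$

By (5.5),

$$\int|\mathsf o|\,\big(|\nabla\xi|+\lambda|\xi|+C(t^{-1/2}+y/t)|\xi|\big)\quad\text{is negligible.}\tag{5.7}$$

The function $\partial_yE+\Lambda E$ and its derivatives are $O(t^Ne^{-\lambda y})$ for all $N$. So we may use $\partial_yE=-\Lambda E$ below. From (5.4),

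$$\theta_t+U\cdot\nabla_h\theta-\Delta_h\theta=2\Lambda\bar\xi+O(|\vartheta|+|\nabla_h\vartheta|).\tag{5.8}$$

*Terms containing $K[\Pi]$.* For $|x|>4$, the value $\Pi(x)$ is the integral of $M$ against a smooth kernel. So $|\Pi|\le CI$ there. In $\Pi_t$ we move $|\nabla_h|$ off $\theta_t$ by duality. This gives

$$|\Pi_t|\le C(\|\theta_t\|_{L^2}+t^{-1}\|\theta\|_{L^2}+t^{-1/2}\|\kappa\|_{L^2})\le Ct^{-1/2}(S+I),$$

by (5.8) and $\lambda\le Ct^{-(1+\sigma)/2}$. The field $z^1$ is bounded in the shell, and $\|\xi\|_0\le t^{1/2}I$. Hence all terms containing $K[\Pi]$ are negligible.

*Time derivative.* By (5.1),

$$M_t=\theta_t\,\partial_yE\,e_3+yE\kappa_tU+\lambda\mathsf o.$$

Write $\theta_t=f_1-U\cdot\nabla_h\theta$, so that $\|f_1\|_\lambda\le C_0S+CI$. We have $|\nabla_h|f_1=\operatorname{div}_hf_2$, where $f_2$ consists of Riesz transforms of $f_1$. After integration by parts, its contribution to $(yE\kappa_tU,\xi)$ is at most

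$$\int|f_2|\,(C_0c|\nabla\xi|+Ct^{-1/2}|\xi|)\,e^{-\lambda y},$$

which is negligible. The weighted inequality for $\lambda^{-3}$ gives $\|\lambda^{-1}|\nabla_h|(U\cdot\nabla_h\theta)\|_\lambda\le C_0S+CI$. So the rest of $yE\kappa_tU$ is of the form $\lambda\mathsf o$. Only the field

$$\theta_t\,\partial_yE\,e_3\tag{5.9}$$

remains.

*Viscous term.* Let $\omega=\partial_y\zeta^0_h$. By (5.1), $\operatorname{rot}M=e_3\times\omega+\mathsf o$. Since $\xi_h=0$ on $y=0$,

$$(e_3\times\omega,\operatorname{rot}\xi)=\int\omega\cdot(\partial_y\xi_h-\nabla_h\xi_3)=\int(-\partial_y\omega\cdot\xi_h+\xi_3\operatorname{div}_h\omega).$$

Here $\operatorname{div}_h\omega=-\Delta_h\theta\,\partial_yE+\lambda\mathsf o$. Thus this term acts on $\xi$ as

$$-\partial_y\omega-\Delta_h\theta\,\partial_yE\,e_3.\tag{5.10}$$

*Convective terms.* By (5.3) and (5.7), we may replace $\operatorname{rot}M\times z^1$ by

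$$-\Lambda\omega-(1-E)(U\cdot\omega)\,e_3.\tag{5.11}$$

We have $|\operatorname{rot}\hat b|\le(C_0c\lambda^2+C\lambda t^{-1/2})e^{-\lambda y/2}$. By Lemma 5.2 and (5.5), we may therefore replace $\operatorname{rot}\hat b\times\mathbb PM$ by $\operatorname{rot}\hat b\times\zeta^0$. By (5.2), this may in turn be replaced by

$$-\Lambda E\kappa U-\Lambda E(U\cdot\zeta^0_h)\,e_3.\tag{5.12}$$

*Summation.* Since $\omega=\Lambda E\nabla_h\theta+(1-\Lambda y)E\kappa U$, we have $(\partial_y+\Lambda)\omega=-\Lambda E\kappa U$. So the horizontal parts of (5.10)-(5.12) cancel. The vertical parts of (5.11) and (5.12) add up to

$$-\partial_y\big((1-E)U\cdot\zeta^0_h\big)=(U\cdot\nabla_h\theta)\,\partial_yE-\partial_y\Psi,\qquad\Psi=E(1-E)(y\kappa|U|^2-U\cdot\nabla_h\theta).$$

We have $\Psi|_{y=0}=0$ and $\operatorname{div}\xi=0$, so $\int\partial_y\Psi\,\xi_3=-\int\nabla_h\Psi\cdot\xi_h$. This is negligible, because $\nabla_h\Psi=\lambda\mathsf o$. What is left of (5.9)-(5.12) is

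$$(\theta_t+U\cdot\nabla_h\theta-\Delta_h\theta)\,\partial_yE\,e_3.$$

The lemma follows from (5.8) and the definition of $\bar\xi$. □

**Theorem 5.1.** Let the absolute constant $c$ be small enough. For every triple there are $N_0$, $T_*>0$ and a linear right inverse of $\mathcal L$ with the following property. If $N\ge N_0$, $T'\le T_*$ and $\|F(t)\|_*\le t^N$ on $(0,T')$, then

$$\|\mathcal L^{-1}F(t)\|\le C_Nt^{N-2}\quad\text{on }(0,T'),\tag{5.13}$$

with $C_N$ independent of $T'$.

Proof. First let $F=0$ for $t<s$. The definition of $M$ and the bound $t\lambda^2\le Ct^{-\sigma}$ give

$$\|\zeta\|\le\|\xi\|+C\|M\|\le Ct^{-\sigma}(S+I).\tag{5.14}$$

So $|\langle(\mathcal L-\mathcal L^1)\zeta,\xi\rangle|\le Ct^{1/4-\sigma}(S+I)^2$, which is negligible for small $t$. Test the equation $\mathcal L\zeta=F$ with $\xi$. Lemmas 5.1 and 5.3 give

$$\frac12\frac d{dt}\|\xi\|_0^2+\frac25D^2\le C_0cS^2+CSI+CI^2+\|F\|_*(S+I).\tag{5.15}$$

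Multiply the equation in (5.4) by $-\operatorname{div}_h(\lambda^{-1}\nabla_h\vartheta)+t^{-1}\lambda^{-1}\vartheta$ and integrate by parts. We have

$$|\nabla_hU|+\lambda^{-1}(|\lambda_t|+|U||\nabla_h\lambda|)\le C/t,\qquad|\nabla_h\lambda|\le C\lambda t^{-1/2},\qquad\|\Lambda\bar\xi\|_\lambda\le C_0D.$$

Consequently

$$\frac{d\mathsf e}{dt}+\|\nabla_h^2\vartheta\|_\lambda^2\le C_0D^2+CI^2.\tag{5.16}$$

Add $\gamma$ times (5.16) to (5.15), with a small absolute $\gamma>0$. Then fix $c$ so small that $C_0cS^2$ is absorbed. For $Y=\frac12\|\xi\|_0^2+\gamma\mathsf e$ we obtain

$$Y'+\frac\gamma2S^2\le\frac{C_1}tY+Ct^{2N},$$

with constants independent of $s$ and $N$.

Let $N\ge\max(2,C_1/2)$. Then $Y(t)+\int_s^t(S^2+I^2)\le Ct^{2N+1}$. By (5.14) and summation over dyadic intervals,

$$\int_0^t\tau^{-3}\|\zeta\|^2d\tau\le Ct^{2N-3}.$$

By (2.5) and $\|\bar z\|\le Ct^{-1/2}$, Duhamel's formula gives

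$$\|\zeta(t)\|\le Ct^N+C\int_0^t(t-\tau)^{-3/4}\tau^{-1/2}\|\zeta(\tau)\|\,d\tau.$$

Substituting this inequality twice into itself, we get

$$\|\zeta(t)\|\le Ct^{N-1}+C\int_0^t(t-\tau)^{-1/4}\tau^{-3/2}\|\zeta(\tau)\|\,d\tau.$$

The Cauchy–Schwarz inequality now gives (5.13).

For general $F$, take the solutions corresponding to $F1_{t>s}$. We have $\|F1_{s<t<s'}\|_*\le s't^{N-1}$. By the estimate with $N-1$, these solutions converge as $s\to0$. Their limit defines $\mathcal L^{-1}F$, with $N_0=1+\max(2,C_1/2)$. □

## 6. Non-uniqueness of the weak solution

**Theorem 6.1.** Assume (A), and let $z_0=0$, $w_0=0$, $v_2=0$ and $0<\delta\le1/20$. There is a function $v_1$ on $\Sigma_1$, smooth for $t>0$, such that

$$|v_1(x,t)|\le Ct^{-1-\delta},\qquad v_1(x,t)=0\ \text{ for }|x-x_0|>Ct^{1/2-\delta},\tag{6.1}$$

and with the following properties.

(i) For every $\Theta\in C_0^\infty(\mathbb D)$, problem (1.1) has a Leray–Hopf solution $\{z^\Theta,0\}$ on $(0,T)$.

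(ii) On some interval $(0,T_\Theta]$ this solution satisfies the energy equality and

$$\|z^\Theta(t)\|_0+t^{1/2}\|z^\Theta(t)\|\le C_\Theta t^{1/4-2\delta}.\tag{6.2}$$

(iii) If $\Theta\ne\Theta'$, then the normal velocities $z_n^\Theta$ and $z_n^{\Theta'}$ are different on $\Gamma_1\times(0,t)$ for every $t>0$.

Proof. Take $v_1$ from Theorem 4.1, multiply it by $\chi(2t/t_0)$, and extend it by zero. On its support $\rho\lambda/t\le CLt^{-3/2}$, which gives (6.1). In particular,

$$\|v_1(t)\|_{L^p(\Gamma_1)}\le Ct^{-1-\delta+(1-2\delta)/p}.\tag{6.3}$$

For $p=4/3$ the exponent is $-1/4-5\delta/2>-1/2$. Since $L^{4/3}(\Gamma_1)\subset H^{-1/2}(\Gamma_1)$, the function $v_1$ is allowed in Definition 1.

Let $\mathcal L$ be the linearization at $\bar z^\Theta$, and let $\mathcal R=\mathcal N(\bar z^\Theta)+H_1v_1$. The field $z^\Theta=\bar z^\Theta+\zeta^\Theta$ solves (4.1) if

$$\zeta^\Theta=-\mathcal L^{-1}\big(\mathcal R+B(\zeta^\Theta,\zeta^\Theta)\big).$$

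Take $N=N_0+4$, and consider the unit ball for the norm $\sup_{t\le T_\Theta}t^{-N}\|\zeta(t)\|$. Apply (2.5), and (5.13) with $2N$. On this ball, the right-hand side has norm and Lipschitz constant at most $CT_\Theta^{N-2}$. So it has a fixed point if $T_\Theta$ is small.

Estimate (6.2) follows from (4.7). It shows that $z^\Theta\in L^2(0,T_\Theta;V)$ and that $\|z^\Theta(t)\|_0\to0$ as $t\to0$. On $[s,T_\Theta]$ the solution is bounded in $V$, so the energy equality holds there, and we may let $s\to0$. We continue the solution beyond $T_\Theta$ by a Galerkin solution. This proves (i) and (ii).

By (4.8) and $\|\zeta^\Theta(t)\|+\|\zeta^{\Theta'}(t)\|\to0$,

$$\ell\,(z^\Theta_n-z^{\Theta'}_n)(\ell X,t)\longrightarrow|\nabla_h|(\Theta-\Theta')\quad\text{in }L^2(\mathbb D)\text{ as }t\to0.\tag{6.4}$$

The scalar product of the limit with $\Theta-\Theta'$ is $\|\Theta-\Theta'\|^2_{\dot H^{1/2}}>0$. This proves (iii). □

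**Corollary 6.1.** Assume (A), and let $z_0=0$, $w_0=0$, $v_2=0$ and $1\le p\le\infty$. The following assertion holds if and only if $p\ge2$: for every $v_1\in L^p(\Sigma_1)\cap L^2(0,T;H^{-1/2}(\Gamma_1))$, all Leray–Hopf solutions of (1.1) coincide on some initial interval. It also fails with $L^q(0,T;L^p(\Gamma_1))$ in place of $L^p(\Sigma_1)$, whenever $1\le q\le\infty$ and $1/p+1/q>1$.

Proof. For $p\ge2$ apply Theorem 3.1. By (6.3), the control of Theorem 6.1 belongs to $L^q(0,T;L^p(\Gamma_1))$ if $1/p+1/q>1+3\delta$. □

**Theorem 6.2.** Assume (A), and let $2\le s<4$. For all small $T$ there are a Leray–Hopf solution $Z_*\in L^s(0,T;\mathbf V)$ with zero initial data and a weight $r_1\in L^2(\Sigma_1)$ for which the conjugate system (2.3) has no solution.

Proof. Choose $\delta$ with $s(1/4+2\delta)<1$. Let $Z_*=\{z^0,0\}$ be the solution of Theorem 6.1 with $\Theta=0$, and write $z^0=\bar z^0+\zeta$, where $\|\zeta\|\le t^N$ and $N=N_0+4$. By (6.2), $Z_*\in L^s(0,T;\mathbf V)$ for small $T$.

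Take $\dot z$ from Theorem 4.1 (ii) for some $\Theta\ne0$. It is the difference of the velocities of two triples, so it satisfies (4.7). By (5.13), for small $T$ the equation

$$\mathcal L\zeta'=-\mathcal L\dot z-B(\zeta,\dot z+\zeta')-B(\dot z+\zeta',\zeta)$$

can be solved by contraction, with $\|\zeta'\|\le Ct^{N-3}$. Then $d=\dot z+\zeta'$ belongs to $L^2(0,T;V)$ and satisfies

$$d_t+Ad+B(z^0,d)+B(d,z^0)=0.$$

As in (6.4), $d_n\not\equiv0$. We take $r_1=d_n$.

The increment defining $\dot z$ has $\tilde\phi\in\mathcal S(1)$, $\tilde u\in\mathcal V(3/4)$, and a layer part in $\mathcal B(t^{-1/2})$. Using $V\subset L^4(\Gamma)\cap L^6(\Omega)$, we obtain

$$|(d(t),\psi)|\le C\big(L^{3/2}+t^{3/4}+t^{-1/2}(L^2t^{1/2})^{5/6}\big)\|\psi\|\le Ct^{1/2}\|\psi\|\qquad(\psi\in V).$$

Suppose that (2.3) has a solution. Since $w_*=0$, the equation for $P_1$ does not contain $P_2$. On $[t,T]$ the field $z^0$ is bounded in $V$, so we may test this equation with $d$. This gives

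$$(P_1(t),d(t))=\int_t^T\int_{\Gamma_1}d_n^2.$$

The right-hand side has a positive limit as $t\to0$. Hence $\|P_1(t)\|\ge C^{-1}t^{-1/2}$ for small $t$, which contradicts $P_1\in L^2(0,T;V)$. □

**Remark.** For $\Theta\ne0$ and $r_1=z_n^\Theta-z_n^0$, the cost (1.2) takes different values on $z^\Theta$ and $z^0$. Thus, in the class of data for which [1] proves existence, the cost is not a function of the control.

The control of Theorem 6.1 lies outside $L^2(\Sigma_1)$, as it must by Theorem 3.1, and the state in Theorem 6.2 is not claimed to be optimal. These examples mark the limits of the hypotheses of [1]; they do not contradict its results. We have not treated a boundary without a flat piece, nor uniqueness for large times with controls in $L^2$.

## References

[1] G. Kim, G. V. Alekseev, Boundary flex control for the systems governed by Boussinesq equation with the nonstandard boundary conditions, arXiv:1207.3896, 2012

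[2] C. Conca, F. Murat, O. Pironneau, The Stokes and Navier-Stokes equations with boundary conditions involving the pressure, Japan. J. Math., 20, 279-318, 1994

[3] D. Bothe, M. Köhne, J. Prüss, On a class of energy preserving boundary conditions for incompressible Newtonian flows, arXiv:1207.0707, 2012

[4] T. Kim, D. Cao, Non-stationary Navier-Stokes equations with mixed boundary conditions, arXiv:1611.08335, 2016

[5] M. Lanzendörfer, J. Hron, On multiple solutions to the steady flow of incompressible fluids subject to do-nothing or constant traction boundary conditions on artificial boundaries, arXiv:1904.04898, 2019

[6] D. Albritton, E. Brué, M. Colombo, Non-uniqueness of Leray solutions of the forced Navier-Stokes equations, Ann. of Math., 196, 415-455, 2022

[7] D. Albritton, E. Brué, M. Colombo, Gluing non-unique Navier-Stokes solutions, arXiv:2209.03530, 2022

[8] T. Y. Hou, Y. Wang, C. Yang, Nonuniqueness of Leray-Hopf solutions to the unforced incompressible 3D Navier-Stokes equation, arXiv:2509.25116, 2025

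[9] T. Y. Hou, X. Qin, P. Song, W. Zhang, A viscous cascade construction of nonunique Leray-Hopf solutions to the unforced 3D Navier-Stokes equations, arXiv:2611.06117, 2026

[10] M. Cadiot, A. Ionescu, H. Jia, S. Palasek, On the non-uniqueness of solutions of the axi-symmetric swirl-free Navier-Stokes equations, II, arXiv:2611.27984, 2026

[11] S. N. Alekseenko, Existence and asymptotic representation of weak solutions to the flowing problem under the condition of regular slippage on solid walls, Siberian Math. J., 35, 209-230, 1994

[12] R. Temam, X. Wang, Boundary layers associated with incompressible Navier-Stokes equations: the noncharacteristic boundary case, J. Differential Equations, 179, 647-686, 2002

[13] E. Grenier, O. Guès, Boundary layers for viscous perturbations of noncharacteristic quasilinear hyperbolic problems, J. Differential Equations, 143, 110-146, 1998

[14] V. I. Oseledets, On a new way of writing the Navier-Stokes equation. The Hamiltonian formalism, Russian Math. Surveys, 44(3), 210-211, 1989

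[15] D. B. Dix, Nonuniqueness and uniqueness in the initial-value problem for Burgers' equation, SIAM J. Math. Anal., 27, 708-724, 1996

[16] P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, Boston, 1985

[17] J. Serrin, The initial value problem for the Navier-Stokes equations, in Nonlinear Problems, Univ. of Wisconsin Press, Madison, 69-98, 1963

[18] G. P. Galdi, An Introduction to the Mathematical Theory of the Navier-Stokes Equations: Steady-State Problems, 2nd ed., Springer, New York, 2011

[19] E. M. Stein, Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals, Princeton University Press, Princeton, 1993
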